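# On the Complexity of Finite-Sum Nonconvex Minimax Optimization with a Fixed Number of Dual Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In agnostic federated learning, group-robust learning and constrained learning, an adversary puts weights on a fixed number $k$ of nonconvex losses, each an average of $n$ components. The known lower bounds for nonconvex minimax problems do not describe this setting, because their hard instances spend new dual variables on every step of primal progress. We determine the complexity as a function of $k$. Let the components be linear in the dual variable and $L$-smooth on a dual ball of radius $D$, and let the primal gap be at most $\Delta$. For small $\varepsilon$ and every $k$ above a universal multiple of $\log(2n)$, finding an $\varepsilon$-stationary point takes
$$\widetilde\Theta\bigl(\min\{\sqrt n\,LD/\varepsilon,\ n^{3/4}\sqrt k\}\,L\Delta/\varepsilon^2\bigr)$$
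component queries, over all randomized algorithms. The bounds agree up to constants when $k\le\sqrt n$. The upper bound improves the coefficient $n^{4/5}k$ of variance-reduced prox-linear methods in both exponents. Linearity is essential: a general concave adversary forces a linear dependence on $k$, already for $n=1$. The main tool is a resolvent identity. It shows that $\widetilde\Omega(nk)$ matrix–vector products are needed to locate the small singular directions of a sum of $n$ Gaussian $k\times k$ matrices.

**Keywords:** minimax optimization, oracle complexity, finite-sum optimization, composite optimization, randomized lower bounds

## 1 Introduction

Agnostic federated learning (Mohri et al., 2019), group-robust learning (Sagawa et al., 2020) and penalty methods for constrained learning train a large model against a small adversary. The adversary weights $k$ empirical losses or constraints and pays a known convex penalty $\psi$. This gives the problem
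$$
\min_{p\in\mathbb R^d}V(p),\qquad V(p)=\max_{y\in\mathbb R^k}\Bigl\{\frac1n\sum_{i=1}^nF_i(p,y)-\psi(y)\Bigr\},\qquad F_i(p,y)=f_i(p)+\langle y,c_i(p)\rangle. \tag{1}
$$
Equivalently, $V=f+\psi^*\circ c$, where $f$ and $c$ are the means of the $f_i$ and $c_i$. One gradient of $F_i$ corresponds to one forward and one backward pass on one example.

Write $S=L\Delta/\varepsilon^2$ and $B=LD/\varepsilon$. For strongly concave finite sums with a large condition number $\kappa$, Zhou (2026) and Peng et al. (2026a) obtain the complexity $\widetilde\Theta(n^{3/4}\sqrt\kappa\,S)$. For concave finite sums, W. Wu et al. (2026) obtain $\widetilde\Theta(n^{3/4}BS)$ at high accuracy, which grows like $\varepsilon^{-3}$. These lower bounds give each primal stage its own dual variables, so their dual dimension tends to infinity as $\varepsilon\to0$.

With $k$ fixed, an algorithm can reuse what it has learned about the dual space. Prox-linear methods then reach the order $\varepsilon^{-2}$ (Drusvyatskiy and Paquette, 2019), and with variance reduction they use $O(n+n^{4/5}S)$ component Jacobians (Zhang and Xiao, 2022). Each Jacobian takes about $k$ queries. We know of no lower bound that captures the dependence on $k$.

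We show that the complexity of (1) is
$$
\widetilde\Theta\bigl(\sqrt n\,\Lambda\,S\bigr),\qquad \Lambda=\min\{B,\ n^{1/4}\sqrt k\}.
$$
At high accuracy this equals $n^{3/4}\sqrt k\,S$. It is the strongly concave rate with the dual dimension in place of the condition number, and it needs no strong concavity.

Why does $n^{3/4}\sqrt k$ appear? In natural units, a method takes about $S$ steps of unit length. Storing all component Jacobians costs $nk$ queries, and after $\Lambda$ steps the stored Jacobians are wrong by at most $\Lambda$. We show that such an error can be corrected by sampling at a cost of about $\sqrt n\Lambda$ per step, however large the Jacobians themselves are. The cost per step is therefore
$$
\frac{nk}{\Lambda}+\sqrt n\,\Lambda,
$$
which is smallest at $\Lambda=n^{1/4}\sqrt k$. Our hard instances replace their Jacobians at about this pace.

The lower bound faces two obstacles. First, the algorithm makes far more than $k$ queries between two replacements, so its queries span the dual space and no dual direction can remain untouched. Second, many stages share one Jacobian, so the algorithm may build a preconditioner and spread its cost over them. One estimate for Gaussian matrices handles both.

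| Dependence on $y$ | Component queries | Dual dimension of the hard instances | Source |
|---|---|---|---|
| strongly concave | $\widetilde\Theta(n+\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}S)$ | grows with $S$ | Zhou; Peng et al. |
| concave | $\widetilde\Theta(n+\min\{\sqrt nB+B^4,n^{3/4}B\}S)$ | grows with $S$ | W. Wu et al. |
| linear | $O(nk+n^{4/5}kS)$ | – | Zhang and Xiao |
| **linear** | $\widetilde\Theta(\min\{\sqrt nB,n^{3/4}\sqrt k\}S)$ | any $k\gtrsim\log(2n)$ | Theorems 1 and 2 |
| **concave, $n=1$** | $\Omega(\min\{B,k\}S)$ | any $k\gtrsim1$ | Theorem 4 |

*Table 1: Bounds for small $\varepsilon$. The third row counts a Jacobian as $k$ queries.*

## 2 Models and Main Results

### 2.1 Dual-Linear Finite Sums and the Indexed Oracle

Norms are Euclidean or induced operator norms. The letters $C$ and $c$, when they denote numbers, are universal positive constants. The class $\mathcal F(n,k,L,D,\Delta)$ consists of the problems (1), in any primal dimension, with the following properties.

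- The penalty $\psi$ is known, proper, closed and convex, and its domain lies in $\{\|y\|\le D\}$.
- Each $\nabla F_i$ is $L$-Lipschitz on $\mathbb R^d\times\{\|y\|\le D\}$.
- $V(0)-\inf V\le\Delta$.

A query $(i,p,y)$ with $\|y\|\le D$ returns the exact value and joint gradient of $F_i$. The algorithm chooses its queries, its stopping time and its output from the whole transcript and a random seed. Computation and memory are free.

Let $\mathcal M(p)=\min_{p'}\{V(p')+L\|p'-p\|^2\}$ be the Moreau envelope. An algorithm *solves* a class if, on every instance, $\|\nabla\mathcal M(p_{\rm out})\|\le\varepsilon$ with probability at least $2/3$.

**Theorem 1 (Lower bound in a given dual dimension).** *Suppose that*
$$
k\ge C\log(2n),\qquad B\ge C,\qquad S\ge C(\Lambda+\sqrt n/\Lambda). \tag{2}
$$
*Every algorithm that solves $\mathcal F(n,k,L,D,\Delta)$ has worst-case expected cost at least*
$$
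\frac{c\,\sqrt n\,\Lambda\,S}{\log^3(2+\Lambda/\sqrt n)}.
$$
*The hard instances have polynomial primal dimension, and their penalty is a quadratic restricted to a ball.*

**Theorem 2 (Matching upper bound).** *For all $n,k\ge1$ and $B,S\ge1$, there is an algorithm that solves $\mathcal F(n,k,L,D,\Delta)$ and never makes more than*
$$
C\bigl[n+\sqrt n\,\Lambda^2+\sqrt n\,\Lambda\,S\log(2+\Lambda/\sqrt n)\bigr]
$$
*queries. Under (2), the last term dominates up to a constant.*

For fixed $n,k,L,D,\Delta$, the last two conditions in (2) hold once $\varepsilon$ is small. The logarithms are bounded when $k\le\sqrt n$. Appendices A–C prove Theorem 1, and Appendix D proves Theorem 2.

The same results determine the exponent of $n$ in the oracle model of Zhang and Xiao (2022).

**Corollary 3 (Full component Jacobians).** *Suppose that a query also returns the Jacobian of $c_i$. For $B,S\ge1$, a total of $O(n+\min\{\sqrt nB,n^{3/4}\}S)$ queries suffices. If $k\ge C\log(2n)$, $B\ge C$ and $S\ge C\sqrt n$, then $\Omega(\min\{\sqrt nB,n^{3/4}\}S/\log(2n))$ queries are necessary.*

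The next theorem shows that the square root of $k$ comes from linearity.

**Theorem 4 (Concave adversaries).** *Let $n=1$, and enlarge the class by allowing $F_1(p,\cdot)$ to be any concave function. If $k,B,S\ge C$, every algorithm that solves this class has worst-case expected cost at least $c\min\{B,k\}S$.*

Appendix E gives the proof. The two branches correspond to the accelerated $O(BS)$ method of Pan et al. (2026) and, up to logarithms, to a fresh run of a cutting-plane method for each proximal subproblem.

### 2.2 Comparison with Prior Assumptions

*Smoothness.* Let $J_i$ be the Jacobian of $c_i$. Comparing gradients at $y$ and $-y$ shows that $J_i$ is $(L/D)$-Lipschitz. Also $\|J_i\|\le L$, and $f_i$ is $L$-smooth. Conversely, these three bounds make $F_i$ $3L$-smooth. Our class is thus the usual Euclidean class of convex-composite problems. We assume smoothness of each component, whereas Peng et al. (2026a) assume it in mean square.

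*Dual variable.* The dual domain is bounded, as in W. Wu et al. (2026). Their worst case ranges over all dual dimensions, and they list bounded dimension as an open question. We fix the dual dimension and leave the primal dimension free.

*Accuracy.* We use the Moreau envelope because $V$ may be nonsmooth. On our hard instances $V$ is smooth, and the proofs also apply to the criterion $\|\nabla V(p_{\rm out})\|\le\varepsilon$.

## 3 Technical Overview

### 3.1 Epochs and Locks

The hard instance is a chain of primal stages, grouped into epochs. During one epoch, the Jacobian of component $i$ contains a Gaussian block $m\sqrt n\,G_i$, where $m$ is close to $\Lambda/\sqrt n$. The mean then contains $mA$, with $A=n^{-1/2}\sum_iG_i$. The last stage of an epoch is long, and the matrices are replaced smoothly while the iterate crosses it.

Each stage poses a least-squares problem in a workspace variable. The residual at its solution, computed to constant accuracy, is the *key* of the stage. The direction that advances the chain stays invisible until a query has constant correlation with the key.

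When $m$ is small, the key is proportional to a column of $A$. Estimating it takes order $n$ queries, and the stage has length $1/m$. When $m$ is large, the stage has unit length, and the key is concentrated on singular directions of $A$ with singular values of order $1/m$. We show that such a key takes nearly $nm$ queries. In both cases the cost per unit of progress is about $nm\approx\sqrt n\Lambda$.

### 3.2 A Sum Rule for Partially Observed Matrices

Let $X=\delta(AA^\top+\delta^2)^{-1}$, with $\delta$ of order $1/m$. Gaussian integration by parts shows that $\operatorname{tr}X\approx k$.

Suppose that the algorithm has used a small fraction of $nk$ products. Its posterior is still Gaussian, so we can integrate by parts a second time. We find that every known subspace of small codimension carries a trace close to $k$ as well. Almost nothing is left for the complement. Hence the algorithm cannot name a small subspace that captures a constant fraction of the $k/m$ small singular directions.

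### 3.3 From Many Keys to One

Each stage draws its key from $k/m$ candidates. If a stage were cheap after the work done earlier in its epoch, we could rewind the algorithm and run that stage on every candidate. This would locate many small singular directions with too few products. The earlier keys of the epoch can themselves be computed from products, so revealing them keeps the posterior Gaussian.

## 4 Matching Upper Bound and Refresh Cost

The method takes normalized steps along an approximate gradient of a Moreau envelope. Each direction comes from a prox-linear subproblem. We keep three objects, each on its own schedule.

| Object | Cost of an exact refresh | Steps between refreshes |
|---|---|---|
| all component Jacobians | $n(k+1)$ | $\lceil\Lambda\rceil$ |
| the value $c(p)$ | $n$ | $\lceil\sqrt n/\Lambda\rceil$ |
| the gradient $\nabla f(p)$ | $n$ | $\lceil\sqrt n\rceil$ |

The stored Jacobians serve as control variates in the recursive estimate of $c(p)$. They also form the known part of the subproblem, which we handle by a resolvent at no query cost. Only the remainder, of norm at most $\Lambda$, is sampled.

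The envelope is smooth, so it suffices to solve the subproblem to constant accuracy in distance. This is why the size $B$ of the Jacobians drops out. When $B\le n^{1/4}\sqrt k$, we store nothing.

## 5 Related Work

Reusing derivatives over several iterations goes back to Shamanskii (1967). Doikov et al. (2023) gain a square root of the dimension by reusing Hessians, and Liu et al. (2025) reuse Gram matrices for nonlinear equations. Our method applies this idea to the Jacobians in (1). It also uses the recursive estimators of Nguyen et al. (2017) and Fang et al. (2018), a first-order correction of function values as in Zhang and Xiao (2022), and the stochastic forward–backward method of Palaniappan and Bach (2016).

Chains with hidden directions are due to Carmon et al. (2020). Gates that select the first unfinished stage appear in Arjevani et al. (2023) and Peng et al. (2026a). Peng et al. (2026b) spread a weak signal over all components. The closest construction to our case of small $m$ is the cone construction of W. Wu et al. (2026). It combines long stages with short latches, has affine dual coupling, and gives $\Omega(\min\{\sqrt nB,n^{3/4}\}S)$ with separate dual variables for each stage. Q. Wu et al. (2026) and Pan et al. (2026) prove $\Omega(BS)$ for $n=1$ without a bound on the dual dimension.

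Simchowitz et al. (2018) and Braverman et al. (2020) use random matrices to bound adaptive matrix–vector queries to a single matrix. Our estimate concerns a sum of matrices and many singular directions at once. Integration by parts for resolvents is a standard tool (Pastur and Shcherbina, 2011).

Theorem 4 builds on the hard functions for the cube of Nemirovski and Yudin (1983); see Guzmán and Nemirovski (2015) and Braun et al. (2017) for smooth and randomized versions. Fomin and Gasnikov (2026) study convex–concave problems with a small block.

## 6 Discussion

With a fixed number of dual variables, work can be shared between primal steps if the adversary is linear. For $n=1$, sharing reduces the cost per step from $k$ to about $\sqrt k$, and no method does polynomially better. Theorem 4 rules out this saving for general concave adversaries.

Our bounds count queries only, and our method stores all component Jacobians. For $k\gg\sqrt n$, a factor $\log^4(2+\Lambda/\sqrt n)$ separates the bounds. We have not treated $k=o(\log n)$, smoothness measured in the geometry of the simplex, or the exact proximal oracle of Peng et al. (2026a). For general concave adversaries, the joint dependence on $n$ and $k$ remains open.

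## Appendix A. Products with a Sum of Gaussian Matrices

Let $G_1,\dots,G_n$ be independent $k\times k$ matrices with independent $N(0,1/k)$ entries, and let $A=n^{-1/2}\sum_iG_i$. A *product* $(i,x,y)$ returns $G_ix$ and $G_i^\top y$.

Consider an adaptive procedure that makes at most $\theta nk$ products, and let $\mathcal H$ be generated by its seed and transcript. Let $P_i$ and $P_i'$ project onto the orthogonal complements of the left and right vectors that it sent to index $i$.

Products are linear measurements of a Gaussian vector. By induction on the products, given $\mathcal H$ we have
$$
A=\widehat A+\widetilde A,\qquad \widehat A=\mathbb E[A\mid\mathcal H],\qquad \widetilde A\overset{d}{=}n^{-1/2}\sum_iP_iG_i'P_i', \tag{3}
$$
with fresh copies $G_i'$. Put $Q_i=I-P_i$ and $\bar Q=n^{-1}\sum_iQ_i$. Then
$$
\operatorname{tr}\bar Q\le\theta k,\qquad 
\mathbb E\|\widehat A\|_F^2=k-\frac1{nk}\sum_i\mathbb E[\operatorname{tr}P_i\operatorname{tr}P_i']\le2\theta k. \tag{4}
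$$

### A.1 The Sum Rule

For $\delta>0$, define
$$
X=\delta(AA^\top+\delta^2)^{-1},\qquad \Omega=\Omega_\delta=\delta X,\qquad \chi=\chi(\delta)=\operatorname{tr}X/k.
$$
Thus $0\prec\Omega\preceq I$ and $\operatorname{tr}\Omega=k\delta\chi$.

**Lemma 5 (Small singular directions stay hidden).** *Let $k^{-1/2}\le\delta\le1$ and $0<\rho<1$. Then $1-\delta\le\mathbb E\chi^2\le1$. Moreover, every $\mathcal H$-measurable orthogonal projection $\Pi_0$ of rank at most $\rho k$ satisfies*
$$
\mathbb E\Bigl(\frac{\operatorname{tr}(\Pi_0\Omega)}{k\delta}\Bigr)^2\le3\rho+2\delta+3\sqrt{\theta/\rho}\,\log(e/\delta).
$$

**Proof.** *The identity.* Put $X'=\delta(A^\top A+\delta^2)^{-1}$ and $T=A^\top(AA^\top+\delta^2)^{-1}$. Then
$$
I=\delta X+AT,\qquad \operatorname{tr}X'=k\chi,\qquad \|T\|_F^2\le k\chi/\delta\le k^2\delta\chi.
$$
The derivative of $T$ in a direction $Y$ is $X'Y^\top X-TYT$.

A fresh Gaussian matrix satisfies $\mathbb E\,GZG^\top=(\operatorname{tr}Z/k)I$ and $\mathbb E\,GZG=Z^\top/k$. Let $\Pi$ be an $\mathcal H$-measurable projection. Gaussian integration by parts in (3) gives
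$$
\mathbb E\operatorname{tr}\Pi=\mathbb E\Bigl[\delta\operatorname{tr}(\Pi X)+\operatorname{tr}(\Pi\widehat AT)+\frac1{nk}\sum_i\bigl(\operatorname{tr}(P_i'X')\operatorname{tr}(\Pi P_iX)-\operatorname{tr}(\Pi P_iT^\top P_i'T)\bigr)\Bigr]. \tag{5}
$$

*No products.* With $\Pi=P_i=P_i'=I$ and $\widehat A=0$, equation (5) becomes
$$
1=\mathbb E\chi^2+\mathbb E\bigl[\delta\chi-\|T\|_F^2/k^2\bigr].
$$
The bracket lies in $[0,\delta\chi]$, which proves the first claim.

For $\sigma\ge0$ we have $\sigma/(\sigma^2+\delta^2)\le\int_\delta^\infty(\sigma^2+u^2)^{-1}du$. The nuclear norm therefore satisfies $\|T\|_*\le k\int_\delta^\infty\chi(u)\,du/u$. We use the first claim for $u\le1$ and $\chi(u)\le1/u$ for $u>1$ to get
$$
(\mathbb E\|T\|_*^2)^{1/2}\le k\log(e/\delta). \tag{6}
$$

*After the products.* Take the span of the range of $\Pi_0$, the top $\lfloor\rho k\rfloor$ eigenvectors of $\bar Q$, and the top $\lfloor\rho k\rfloor$ left singular vectors of $\widehat A$. Let $\Pi$ project onto its orthogonal complement. By (4),
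$$
\operatorname{tr}\Pi\ge(1-3\rho)k,\qquad \|\Pi\bar Q\Pi\|\le\theta/\rho,\qquad \mathbb E\|\Pi\widehat A\|^2\le2\theta/\rho.
$$
The first and last terms of (5) are each at most $\delta k$ in expectation. By (6), the second is at most $\sqrt{2\theta/\rho}\,k\log(e/\delta)$.

For the third term, note that $0\le\operatorname{tr}(P_i'X')\le k\chi$ and $\operatorname{tr}(\Pi P_iX)\le\operatorname{tr}(\Pi X)+|\operatorname{tr}(\Pi Q_iX)|$. By Cauchy–Schwarz,
$$
\frac1n\sum_i|\operatorname{tr}(\Pi Q_iX)|\le\bigl(\operatorname{tr}(X\Pi\bar Q\Pi)\operatorname{tr}X\bigr)^{1/2}\le\sqrt{\theta/\rho}\,k\chi.
$$
Collecting these bounds,
$$
\mathbb E[\chi\operatorname{tr}(\Pi X)]\ge k\bigl[1-3\rho-2\delta-3\sqrt{\theta/\rho}\log(e/\delta)\bigr].
$$
Subtract this from $\mathbb E[\chi\operatorname{tr}X]\le k$. The claim follows because $\Pi_0\preceq I-\Pi$ and $\chi\ge\operatorname{tr}(\Pi_0X)/k$. ∎

### A.2 Keys

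For a parameter $m>0$, put $\bar m=\max\{1,m\}$ and $\nu=\lfloor k/\bar m\rfloor$. The workspace variable is $w=(x,x',z)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^\nu$. Define
$$
\mathcal A_i=[\,m\sqrt n\,G_i,\ -I,\ W\,],\qquad \mathcal A=\frac1n\sum_i\mathcal A_i=[\,mA,\ -I,\ W\,].
$$
Let $U$ consist of the first $\nu$ columns of the $k\times k$ identity. We use two cases, with targets $\bar w_t$ for $t\in[\nu]$.

- The *soft case* has $m\le c_0$, $k\ge C_0\log(2n)$, $W=0$ and $\bar w_t=(e_t/m,0,0)$.
- The *stiff case* has $m\ge C_0$, $k\ge C_0m^2\log(nm)$, $W=\sqrt m\,U$ and $\bar w_t=(0,0,e_t)$.

The minimizer of $\|w-\bar w_t\|^2+\|\mathcal Aw\|^2$ is
$$
w_t^*=\bar w_t-\mathcal A^\top y_t,\qquad y_t=\mathcal Aw_t^*=(I+\mathcal A\mathcal A^\top)^{-1}\mathcal A\bar w_t.
$$
Its $x'$ block equals $y_t$.

Let $\mathcal G$ be the event that $A$ and all the $G_i$ have norm at most $3$. The standard Gaussian norm bound gives $\mathbb P(\mathcal G^c)\le(n+1)e^{-k/2}$. Comparing with $w=0$ and $w=\bar w_t$ shows that, on $\mathcal G$,
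$$
\|w_t^*-\bar w_t\|^2+\|y_t\|^2\le9. \tag{7}
$$

**Lemma 6 (Keys are hard to guess).** *There are universal constants $\tau,c_0\in(0,1)$ and $C_0\ge2$ with the following property. In either case, put $\theta=c_0/\log^2(e\bar m)$. There are vectors $v_t$, $t\in[\nu]$, such that:*

*(i) each $v_t$ can be computed with $C_0n\bar m$ products, and $\|v_t-y_t\|\le\tau/20$ on $\mathcal G$;*

*(ii) if a procedure makes at most $\theta nk$ products and outputs lists $\mathcal L_1,\dots,\mathcal L_\nu$ of at most $n\bar m$ unit vectors each, then, for an independent uniform $t$,*
$$
\mathbb P\bigl(\mathcal G,\ \|v_t\|\ge\tau,\ \text{and }\langle u,v_t\rangle\le\tau/2\text{ for all }u\in\mathcal L_t\bigr)\ge\tau.
$$

**Proof.** *Stiff case: computation.* On $\mathcal G$, the spectrum of $I+\mathcal A\mathcal A^\top$ lies in $[1,12m^2]$. Also $\|y_t\|\le1$. Let $v_t$ be the result of $O(m\log(1/\tau))$ Chebyshev iterations for this interval. Each iteration takes $2n$ products, which gives (i).

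*Stiff case: size.* Set $\delta=\sqrt2/m$, so that $I+\mathcal A\mathcal A^\top=2\Omega^{-1}+mUU^\top$. Put $Z=\frac m2U^\top\Omega U$ and $Z'=\frac m2U^\top\Omega^2U\preceq Z$. The matrix with columns $y_t$ is
$$
Y=\tfrac{\sqrt m}2\,\Omega U(I+Z)^{-1},\qquad\text{and}\qquad Y^\top\Omega^{-1}Y=\tfrac12Z(I+Z)^{-2}\preceq I. \tag{8}
$$
Since $(I+Z)^{-2}\succeq(I-Z/36)/37^2$,
$$
\|Y\|_F^2=\tfrac12\operatorname{tr}\bigl(Z'(I+Z)^{-2}\bigr)\ge\frac{\operatorname{tr}Z'-\operatorname{tr}Z^2/36}{2\cdot37^2}. \tag{9}
$$

The function $\chi(\delta/2)$ is $4\delta^{-2}k^{-1/2}$-Lipschitz in the Frobenius norm of $A$. Its variance is thus at most $4m^4/k^2$. With Lemma 5, this gives $\mathbb E\chi(\delta/2)\ge3/4$ for large $C_0$.

Partial fractions give $\Omega_\delta^2\succeq\Omega_\delta\Omega_{\delta/2}=(4\Omega_{\delta/2}-\Omega_\delta)/3$. Hence $\mathbb E\operatorname{tr}\Omega^2\ge k\delta/6$. By rotation invariance, $\mathbb E\operatorname{tr}Z'\ge\nu/9$.

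Rotation invariance and Lemma 5 also give $\mathbb E\Omega_{11}^2\le3\delta^2$ and $\mathbb E\Omega_{12}^2\le\delta/(k-1)$. Therefore
$$
\mathbb E\operatorname{tr}Z^2\le\tfrac14m^2\nu(3\delta^2+\delta/m)\le2\nu.
$$
By (9), $\mathbb E\|y_t\|^2\ge1/(36\cdot37^2)$ for uniform $t$. Since $\|y_t\|\le1$, we can fix $\tau\le1/8$ so that $\mathbb P(\|y_t\|\ge2\tau)\ge4\tau$.

*Stiff case: guesses.* Let $\Pi_0$ project onto the top $\lfloor\rho k\rfloor$ eigenvectors of $\bar\Omega=\mathbb E[\Omega\mid\mathcal H]$. For $u\in\mathcal L_t$, put $u'=(I-\Pi_0)u$. By (8),
$$
\langle u,y_t\rangle\le\|\Pi_0y_t\|+(u'^\top\Omega u')^{1/2},\qquad \sum_t\|\Pi_0y_t\|^2\le\operatorname{tr}(\Pi_0\Omega).
$$
Note that $k\delta\le3\nu$. Choose $\rho$ small, then $c_0$ small and $C_0$ large. Lemma 5 and Markov's inequality give $\|\Pi_0y_t\|\le\tau/8$ except with probability $\tau$.

The conditional mean of $u'^\top\Omega u'$ is at most $\operatorname{tr}\bar\Omega/(\rho k)$. This bound does not depend on $u$, and its expectation is at most $\delta/\rho$. For large $C_0$, it is below $\tau^2/128$ except with probability $\tau/2$.

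As a function of $A$, the form $u'^\top\Omega u'$ is $\delta^{-1}$-Lipschitz. By (3) and Gaussian concentration, it exceeds its conditional mean by $\tau^2/128$ with probability at most $\exp(-c\tau^4k/m^2)$. For large $C_0$, a union bound over $\mathcal L_t$ costs at most $\tau/2$.

Thus $\langle u,y_t\rangle\le\tau/4$ on the whole list, except with probability $2\tau$. Together with $\mathbb P(\mathcal G^c)\le\tau$ and (i), this proves (ii).

*Soft case.* Take $v_t=Ae_t/2$, which costs $n$ products. Here $y_t=(2+m^2AA^\top)^{-1}Ae_t$, so $\|v_t-y_t\|\le27m^2/4$ on $\mathcal G$. This gives (i) for small $c_0$.

We have $\mathbb P(\|v_t\|\ge1/4)\ge1/2$. By (4), $\mathbb E\|\widehat Ae_t\|^2\le2\theta$. Given $\mathcal H$ and $t$, each $\langle u,\widetilde Ae_t\rangle$ is a centered Gaussian of variance at most $1/k$. Markov's inequality and a union bound over at most $n$ guesses give (ii), for small $c_0$ and large $C_0$. ∎

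## Appendix B. The Hard Family and Its Stationarity Barrier

### B.1 Stages, Gates and Components

Fix $m$ in one of the two cases, and set
$$
\ell=\max\{1,1/m\}=\|\bar w_t\|,\qquad \Gamma=\max\{1,m\sqrt n\},\qquad R=\max\{\Gamma,\ell\},\qquad N=\lceil R/\ell\rceil.
$$
There are $E$ epochs of $N$ stages each, and $M=EN$ stages in all. The last stage of each epoch has length $\ell_s=R$. The other stages have length $\ell_s=\ell$. Hence $\sum_s\ell_s\le2RE$.

The primal variable is $p=(p_1,\dots,p_M,w)$, with $p_s\in\mathbb R^{d_0}$. Independently, each epoch $e$ draws its own Gaussian matrices, and each stage $s$ draws a uniform unit vector $u_s\in\mathbb R^{d_0}$ and a uniform index $t_s\in[\nu]$.

An epoch is *good* if its matrices satisfy $\mathcal G$. In any other epoch we replace the Gaussian matrices by zero. This defines $\mathcal A_i^e$ and $\mathcal A^e$. We write $v_s$ for the key with index $t_s$ in the epoch of stage $s$.

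Let $\beta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\varphi=1-\beta$. The lock of stage $s$ is *set* if its epoch is good and $\|v_s\|\ge\tau$. In that case define
$$
\sigma_s(x')=\beta\Bigl(\frac{10}\tau\Bigl[\frac{\langle v_s,x'\rangle}{\|v_s\|}-\frac12\sqrt{\|x'\|^2+\tau^2/4}\Bigr]\Bigr).
$$
Otherwise let $\sigma_s\equiv1$. The first two derivatives of $\sigma_s$ are bounded by $C$. For a set lock,
$$
\sigma_s=0\text{ near }x'\ \text{ if }\langle v_s,x'\rangle\le\tfrac12\|v_s\|\|x'\|,\qquad \sigma_s(x')=1\ \text{ if }\|x'-v_s\|\le\tau/10. \tag{10}
$$

We will fix universal constants $K\ge1$ and $a\le1/60$. Define
$$
\varrho_s=\sqrt{1+\|p_s\|^2},\qquad \xi_s=\langle u_s,p_s\rangle-a\varrho_s,\qquad b_s=\varphi(\xi_s/\ell_s-1),
$$
$$
\Theta_s(\xi)=\int_0^\xi\beta(t/a)\,\varphi(t/\ell_s-2)\,dt.
$$
The gate $b_s$ equals one while the stage is unfinished and zero once $\xi_s\ge2\ell_s$. Put $b_{M+1}=1$.

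For any finite sequence $b$ with entries in $[0,1]$, define the selector
$$
\Sigma(b)_s=b_s^2\,\varphi\Bigl(\sum_{r<s}b_r^2\Bigr).
$$
On a binary sequence it marks the first one. Let $g=\Sigma(b_1,\dots,b_M)$. Let $\gamma\in\mathbb R^E$ be the selector applied to the gates of the last stages of the epochs.

Let $H(v)=\max_{\|y\|\le4}\{\langle y,v\rangle-\|y\|^2/2\}$ be the Huber function, in any dimension. Let
$$
\pi(w)=\frac w{\|w\|}\int_0^{\|w\|}\varphi\Bigl(\frac t{20R}-1\Bigr)dt
$$
be a radial cap; it is the identity for $\|w\|\le20R$. With $\omega_s=g_s\sigma_s(x')+1-b_{s+1}$, the instance is
$$
\begin{gathered}
\Phi=K\sum_s\Bigl[\varrho_s-2\Theta_s(\xi_s)-12a\,\omega_s\frac{\langle u_s,p_s\rangle}{\varrho_s}\Bigr],\\
f_i=f=\Phi+H\Bigl(w-\sum_sg_s\bar w_{t_s}\Bigr),\qquad c_i=\sum_e\gamma_e\,\mathcal A_i^e\,\pi(w).
\end{gathered} \tag{11}
$$
The penalty is $\psi(y)=\|y\|^2/2$ on $\|y\|\le4$, so $V=f+H(c)$. We call the terms of $\Phi$ that contain the $\omega_s$ the *drive*.

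### B.2 Class Membership

**Lemma 7 (Smoothness and gap).** *For every realization, $f$ is $C$-smooth, each $c_i$ is $C\Gamma$-Lipschitz with a $C$-Lipschitz Jacobian, and $V(0)-\inf V\le CRE$.*

**Proof.** *Selector.* Only indices $s$ with $\sum_{r<s}b_r^2<1$ contribute to $\Sigma$ and its derivatives. Over these indices, $\sum b_s^2\le2$, and the factor $\varphi(\sum_{r<s}b_r^2)$ has bounded first and second derivatives. Hence $\|\Sigma(b)\|_1\le2$. By the product rule and Cauchy–Schwarz, the first two derivatives of $\Sigma$ are bounded by $C$ from $\ell_2$ to $\ell_1$.

*Gates.* Where $b_s$ varies, $\varrho_s\ge\ell_s$ and $\|\nabla^2\xi_s\|\le1/\ell_s$. So the $j$th derivative of $b_s$ is at most $C\ell_s^{-j}$ for $j=1,2$. The gates depend on disjoint blocks. With the $\ell_1$ norm on outputs, we obtain
$$
\|D^jg\|\le C\ell^{-j},\qquad \|D^j\gamma\|\le CR^{-j}\qquad(j=0,1,2). \tag{12}
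$$
These constants do not depend on $a$ or $K$.

*Components.* The part of the drive that contains $g$ is $C$-smooth by (12). Every other term of $\Phi$ is $C$-smooth and involves at most two consecutive blocks. The map $\sum_sg_s\bar w_{t_s}$ has norm at most $2\ell$, and its first two derivatives are at most $C$. Since $H$ is $4$-Lipschitz and $1$-smooth, $f$ is $C$-smooth.

We have $\|\mathcal A_i^e\|\le5\Gamma$ and $\|D^j\pi\|\le CR^{1-j}$. With (12), this gives $\|D^jc_i\|\le C\Gamma R^{1-j}$ for $j=1,2$. Recall that $\Gamma\le R$.

*Gap.* We have $V(0)\le KM+4\ell$. Also $0\le\Theta_s\le3\ell_s$ and $H\ge0$, so $V\ge-C\sum_s\ell_s$. ∎

### B.3 The Terminal Barrier

**Lemma 8 (Terminal barrier).** *For suitable universal $K$ and $a$, every point with $\|\nabla V\|\le a/2$ satisfies $\xi_M>2$.*

**Proof.** By (12), the gradient of the drive with respect to $w$, or to any one block $p_s$, has norm at most $C_2Ka$. Here $C_2$ does not depend on $K$ or $a$. We fix $K$ in Step 2, and then take $a$ so small that
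$$
a/2+C_2Ka\le\tau/20. \tag{13}
$$

*Step 1: the workspace is bounded.* Suppose that $\|w\|>10\ell$. The Huber term of $f$ then has radial derivative at least $2$ in $w$, because its center has norm at most $2\ell$. The term $H(c)$ does not decrease along rays in $w$. This contradicts (13), so $\|w\|\le10\ell$.

*Step 2: no gate is in transition.* We have $\|\mathcal A^e\|\le5\bar m$ and $\bar m\ell\le R$. By Step 1 and (12), the two Huber terms together have gradient at most $C_1$ in $(p_1,\dots,p_M)$. The constant $C_1$ does not depend on $K$ or $a$. Set $K=2C_1+4$.

For each block,
$$
\nabla(\varrho_s-2\Theta_s)=(1+2a\Theta_s')\,p_s/\varrho_s-2\Theta_s'u_s. \tag{14}
$$
If $\xi_s\in[a,2\ell_s]$, then $\Theta_s'=1$, and the component of (14) along $u_s$ is at most $-1/2$. This would give $\langle u_s,\nabla_{p_s}V\rangle\le-1$. Hence no $\xi_s$ lies in this interval. All gates are therefore binary and locally constant.

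*Step 3: an unfinished stage is not driven.* Suppose that $\xi_s<a$ and $\omega_s\ge1$. Then $\langle u_s,p_s\rangle/\varrho_s<2a$ and $\omega_s\le2$. By Step 2, only the $s$th summand of $\Phi$ contributes to $\nabla_{p_s}V$.

If $\|p_s\|\ge1$, the inner product of (14) with $p_s/\varrho_s$ is at least $1/2-4a$. Thus $\|\nabla_{p_s}V\|\ge K(1/2-28a)\ge a$.

If $\|p_s\|<1$, the component of (14) along $u_s$ is at most $3a$. The derivative of $\langle u_s,p_s\rangle/\varrho_s$ along $u_s$ is at least $\varrho_s^{-3}>1/3$. Thus $\langle u_s,\nabla_{p_s}V\rangle\le-a$.

Both cases are impossible, so every unfinished stage has $\omega_s<1$. In particular, $b_s=1$ implies $b_{s+1}=1$.

*Step 4: the first unfinished lock is open.* Suppose that $s$ is the first unfinished stage, and let $e$ be its epoch. By Step 3, $g$ marks $s$ and $\gamma$ marks $e$. The lock must be set, since otherwise $\omega_s=1$.

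The cap is inactive by Step 1. By (13), the convex function $H(w-\bar w_{t_s})+H(\mathcal A^ew)$ has gradient at most $\tau/20$ at $w$. By (7), it is minimized at $w_{t_s}^*$ and is $1$-strongly convex on the unit ball around that point. Hence $\|w-w_{t_s}^*\|\le\tau/20$.

Lemma 6(i) now gives $\|x'-v_s\|\le\tau/10$. By (10), $\omega_s=1$, which contradicts Step 3. All stages are therefore finished, and $\xi_M>2\ell_M\ge2$. ∎

## Appendix C. The Unrestricted Oracle Lower Bound

### C.1 The Ideal Transcript

We run the algorithm against a simulator that keeps a current stage $s$, starting from $s=1$. A query *opens* the stage if the lock is not set, or if $\langle v_s,x'\rangle>\frac12\|v_s\|\|x'\|$.

The simulator answers from (11), after substituting $b_r=1$ and $\Theta_r=0$ for all $r\ge s$. It also substitutes $\sigma_s=0$ unless the query opens the stage. After answering an opening query, it moves to stage $s+1$. If the algorithm stops, we continue the run with queries at the origin.

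The substitutions give $g_r=\omega_r=0$ for $r>s$, and they remove all later epochs. An answer to a query that does not open the stage therefore depends only on:

- the data of earlier epochs, and whether the current epoch is good;
- the directions, indices and locks of earlier stages;
- the index $t_s$;
- one product with the matrices of the current epoch.

An opening query also reads $u_s$ and $\sigma_s$.

If a query has $\xi_r<0$ for all $r\ge s$, then by (10) the substitutions are valid on a neighborhood of it. The ideal answer is then the real one.

Each $u_r$ is independent of the ideal history until stage $r$ is opened. For a point chosen from that history, Chebyshev's inequality gives $\mathbb P(\xi_r\ge0)\le1/(a^2d_0)$.

Given a horizon $Q$, choose $d_0\ge10M(Q+1)/a^2$. Except with probability $1/10$, two statements then hold. The real and ideal runs agree until they reach the horizon or open stage $M$. An output produced before that time has $\xi_M<0$.

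### C.2 The Cost of an Epoch

Put $q=\lfloor\theta n\bar m/2\rfloor$, and assume that
$$
k\ge(2C_0+4)N\bar m/\theta. \tag{15}
$$
A stage or epoch that is never completed is said to take infinitely many queries.

**Lemma 9 (Cost of an epoch).** *Condition on the seed and on the data of the earlier epochs. With probability at least $\tau/2$, the epoch takes at least $\tau N(q+1)/2$ ideal queries.*

**Proof.** We may assume that the run reaches the epoch. For a stage $s$ of the epoch, let $\mathcal E_s$ be the event that its predecessors in the epoch take more than $N(q+1)$ queries, or that stage $s$ takes more than $q$. We show that $\mathbb P(\mathcal E_s)\ge\tau$ by applying Lemma 6 to the following procedure.

1. Simulate the epoch up to the start of stage $s$, treating it as good. Compute the key of each earlier stage by Lemma 6(i). If more than $N(q+1)$ queries are needed, stop and return empty lists.
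2. For each $t\in[\nu]$, return the algorithm to its state at the start of stage $s$. Run it for $q$ queries with $t_s=t$ and $\sigma_s=0$. Put the normalized nonzero $x'$ blocks of these queries into $\mathcal L_t$.

By (15), the procedure makes at most
$$
N(q+1)+C_0Nn\bar m+\nu q\le\theta nk
$$
products. It does not read the true $t_s$, which is uniform and independent.

Consider the event of Lemma 6(ii) with $t=t_s$. On it the epoch is good, so the first part reproduces the ideal run. The lock of stage $s$ is set, and no vector of $\mathcal L_{t_s}$ opens it. Unless the procedure stopped early, the branch $t=t_s$ therefore reproduces the next $q$ ideal queries. In both cases $\mathcal E_s$ occurs.

The number of events $\mathcal E_s$ that occur is at most $N$ and has mean at least $\tau N$. It is therefore at least $\tau N/2$ with probability at least $\tau/2$, which implies the claim. ∎

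### C.3 Proof of Theorem 1

*Counting.* By Lemma 9, the number of epochs with the stated cost dominates a binomial variable with parameters $E$ and $\tau/2$. For $E$ above a universal constant, with probability at least $9/10$ the ideal run needs at least
$$
Q=\tau^2EN(q+1)/8\ \ge\ c\,\theta\,nm\,RE \tag{16}
$$
queries to open stage $M$. Here we used $N\ge R/\ell$ and $\bar m/\ell=m$.

Suppose that the Moreau gradient at the output is at most $a/2$, for a smoothness constant $L_0\ge1$. Its proximal point lies within $a/4$ and satisfies $\|\nabla V\|\le a/2$. Since $\xi_M$ is $2$-Lipschitz, Lemma 8 gives $\xi_M>0$ at the output.

By Appendix C.1, the algorithm succeeds with fewer than $Q$ queries with probability at most $1/5$. An algorithm that solves the class thus has expected cost at least $(2/3-1/5)Q$ over the random instance. Some fixed instance has at least this expected cost.

*Scaling.* By Lemma 7, there is a universal $L_0\ge1$ with the following property. For every $\Gamma'\ge\Gamma$, the functions $f+\langle y,c_i\rangle/\Gamma'$ are $L_0$-smooth on $\|y\|\le4\Gamma'$. With the penalty $\psi(y/\Gamma')$, they have the same value function $V$.

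Multiply all lengths by $\lambda=2L_0\varepsilon/(aL)$ and all values by $L\lambda^2/L_0$. The smoothness constant becomes $L$, and the accuracy $a/2$ becomes $\varepsilon$. The dual radius is $D$ for $\Gamma'=aB/(8L_0)$. The gap is at most $\Delta$ for $E=\lfloor cS/R\rfloor$.

Hence (16) gives the lower bound $c\,\theta nmS$, provided that $\Gamma\le cB$ and $S\ge CR$.

*Choice of $m$.* Put $m_*=\Lambda/\sqrt n$, so that $k\ge\sqrt n\,m_*^2$. Let $c_2$ be a small universal constant.

If $c_2m_*/\log(2+m_*)\ge C_0$, take this number as $m$ and use the stiff case. Otherwise $m_*$ is bounded by a universal constant, and we use the soft case with $m=c_2\min\{1,m_*\}$.

In both cases, $N\bar m\le2+2\sqrt n\,m^2$. In the stiff case, also $\log(nm)\le2\sqrt n\log(em)$. For small $c_2$, condition (2) therefore gives (15) and the hypotheses of Lemma 6. It also gives $\Gamma\le cB$ and $S\ge CR$.

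Finally, $\theta nm\ge c\sqrt n\Lambda/\log^3(2+m_*)$. ∎

## Appendix D. The Upper Bound

Measure $p$ in units of $\varepsilon/L$, values in units of $\varepsilon^2/L$, and $y$ in units of $D$. Then the dual domain lies in the unit ball and the gap is at most $S$. We have $\|J_i\|\le B$, and $J_i$ is $1$-Lipschitz. For $\|y\|\le1$, the function $F_i(\cdot,y)$ is $1$-smooth. Hence $V$ is $1$-weakly convex. The goal is $\|\nabla\mathcal M\|\le1$.

Symbols in this appendix are local. Set $\lambda=152$, $r=1/(108\lambda)$ and $T=\lceil S/r^2\rceil$. Let $J$ be the mean of the $J_i$.

### D.1 The Method

Start at $p_0=0$. For $t=0,\dots,T-1$, do the following.

1. If $\Lambda=B$, let $J_i^0=0$. Otherwise, whenever $\lceil\Lambda\rceil$ divides $t$, store $J_i^0=J_i(p_t)$ for all $i$. Write $J^0$ for their mean.
2. If $\lceil\sqrt n/\Lambda\rceil$ divides $t$, compute $\widehat c_t=c(p_t)$. If $\lceil\sqrt n\rceil$ divides $t$, compute $\widehat g_t=\nabla f(p_t)$.
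3. Use Lemma 10 to approximate the saddle point $u^*=(z',y')$ of
$$
\langle\widehat g_t,z\rangle+\frac\lambda2\|z\|^2+\langle y,\widehat c_t+J(p_t)z\rangle-\psi(y)-\frac{r^2}2\|y\|^2. \tag{17}
$$
Let $\widehat z$ be the primal part of the result.
4. Set $p_{t+1}=p_t+r\widehat z/\|\widehat z\|$, using any unit direction if $\widehat z=0$.
5. With $\lceil\sqrt n\Lambda/r^2\rceil$ fresh uniform indices, set
$$
\begin{aligned}
\widehat c_{t+1}&=\widehat c_t+J^0(p_{t+1}-p_t)+\operatorname{avg}_i\bigl[c_i(p_{t+1})-c_i(p_t)-J_i^0(p_{t+1}-p_t)\bigr],\\
\widehat g_{t+1}&=\widehat g_t+\operatorname{avg}_i\bigl[\nabla f_i(p_{t+1})-\nabla f_i(p_t)\bigr].
\end{aligned}
$$

Return $p_t$ for a uniform $t<T$.

Along the segment from $p_t$ to $p_{t+1}$, we have $\|J_i-J_i^0\|\le\Lambda$. The sampled terms in Step 5 thus have norms at most $r\Lambda$ and $r$. Between refreshes, the errors $e_c=\widehat c_t-c(p_t)$ and $e_g=\widehat g_t-\nabla f(p_t)$ are martingales. Summing their variances gives
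$$
\mathbb E\|e_c\|^2\le r^4,\qquad \mathbb E\|e_g\|^2\le r^2. \tag{18}
$$

### D.2 The Subproblem

**Lemma 10 (Sampling only the Jacobian error).** *With $O(\sqrt n\Lambda\log(2+\Lambda/\sqrt n))$ queries, one can compute $\widehat u$ such that, conditionally on the past, $\mathbb E\|\widehat u-u^*\|\le r\|u^*\|+r$.*

**Proof.** Put $E_i=J_i(p_t)-J_i^0$. The linear maps $\mathcal E_i(z,y)=(E_i^\top y,-E_iz)$ are skew and have norm at most $\Lambda$. Let $\mathcal E$ be their mean.

The optimality condition of (17) has the form $0\in\mathcal T(u)+\mathcal Eu$. The operator $\mathcal T$ is known, maximal and $r^2$-strongly monotone. We first assume that $\mathcal E_iu$ can be computed exactly with $O(1)$ queries.

*One round.* Let $\mathcal T'$ be any known maximal $\alpha$-strongly monotone operator, and let $u'$ be the zero of $\mathcal T'+\mathcal E$. Given $\bar u$ and $\mathcal E\bar u$, start at $u=\bar u$ and iterate
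$$
u\leftarrow(I+\eta\mathcal T')^{-1}\bigl(u-\eta[\mathcal E\bar u+\mathcal E_i(u-\bar u)]\bigr),\qquad \eta=\frac{r^2\alpha}{4\Lambda^2},
$$
with fresh uniform $i$.

The bracket differs from $\mathcal Eu'$ by $\mathcal E_i(u-u')-(\mathcal E_i-\mathcal E)(\bar u-u')$. By skewness, the mean of this vector is orthogonal to $u-u'$. The resolvent is $(1+\eta\alpha)^{-1}$-Lipschitz. Hence the expected squared distances $a_j$ to $u'$ satisfy
$$
(1+2\eta\alpha)a_{j+1}\le a_j+2\eta^2\Lambda^2(a_j+a_0)\le(1+\eta\alpha)a_j+\eta\alpha r^2a_0/2.
$$
After $O(1+\Lambda^2/\alpha^2)$ iterations, $a_j\le r^2a_0$.

*The case $\Lambda\le\sqrt n$.* Run one round with $\mathcal T'=\mathcal T$ and $\bar u=0$. Since $\mathcal E0=0$, no full pass is needed. The cost is $O(\Lambda^2)=O(\sqrt n\Lambda)$.

*The case $\Lambda>\sqrt n$.* Put $\alpha=\Lambda/\sqrt n$. From a current point $v$, initially $0$, take $\mathcal T'=\mathcal T+\alpha(\,\cdot-v)$. Strong monotonicity gives
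$$
\|u'-u^*\|\le\bigl(1-r^2/(2\alpha)\bigr)\|v-u^*\|.
$$
A round now costs $O(n)$, including the computation of $\mathcal E\bar u$. Starting at $v$, a total of $O(\log(2\alpha))$ rounds approximates $u'$ with expected error at most $r^2\|v-u^*\|/(4\alpha)$. We take the result as the next $v$. After $O(\alpha)$ such steps, $\mathbb E\|v-u^*\|\le r\|u^*\|$.

*Products.* Two queries give $J_i(p_t)^\top y$ exactly, for any $y$, by linearity. Two queries give $J_i(p_t)z$ to any prescribed absolute accuracy, by a difference quotient. The solver consists of a fixed number of maps whose Lipschitz constants depend only on $n$ and $\Lambda$. Sufficiently accurate quotients therefore change its output by at most $r$. ∎

### D.3 Proofs of Theorem 2 and Corollary 3

*Direction.* Let $z=z_t$ minimize $V(p_t+z)+\frac\lambda2\|z\|^2$, and let $\mathcal M_\lambda(p_t)$ be the minimum. This objective is $(\lambda-1)$-strongly convex. The maximum of (17) over $y$ is $\lambda$-strongly convex.

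At any point $\zeta$, the two objectives differ by a constant, the linear term $\langle e_g,\zeta\rangle$, and a remainder of size at most $\|\zeta\|^2/2+\|e_c\|+r^2/2$. Adding their optimality inequalities gives
$$
(\lambda-\tfrac12)\|z'-z\|^2\le\tfrac12\|z\|^2+\tfrac12\|z'\|^2+2\|e_c\|+r^2+\|e_g\|\|z'-z\|.
$$
Consequently,
$$
150\|z'-z\|^2\le\tfrac32\|z\|^2+2\|e_c\|+r^2+\tfrac12\|e_g\|^2.
$$
By (18), $\mathbb E\|z'-z\|\le\mathbb E\|z\|/10+r$. Since $\|u^*\|\le\|z'\|+1$, Lemma 10 yields
$$
\mathbb E\|\widehat z-z\|\le\tfrac14\mathbb E\|z\|+4r.
$$

*Descent.* Use $p_t+z$ as a candidate in the definition of $\mathcal M_\lambda(p_{t+1})$. This gives
$$
\mathcal M_\lambda(p_{t+1})\le\mathcal M_\lambda(p_t)-\lambda r\bigl(\|z\|-2\|\widehat z-z\|\bigr)+\lambda r^2/2.
$$
Summing and using $\mathcal M_\lambda(0)-\inf\mathcal M_\lambda\le S$, we obtain $T^{-1}\sum_t\mathbb E\|z_t\|\le18r$.

Let $\tilde z$ be the displacement that defines $\mathcal M(p_t)$. Then $-\lambda z\in\partial V(p_t+z)$ and $-2\tilde z\in\partial V(p_t+\tilde z)$. Weak convexity gives $\|\tilde z-z\|\le(\lambda-2)\|z\|$. Hence $\|\nabla\mathcal M(p_t)\|=2\|\tilde z\|\le2\lambda\|z\|$.

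The output satisfies $\mathbb E\|\nabla\mathcal M(p_{\rm out})\|\le36\lambda r=1/3$. Markov's inequality gives success probability at least $2/3$.

*Cost.* Step 1 is either free or costs
$$
n(k+1)(1+T/\Lambda)=O(\sqrt n\Lambda^2+\sqrt n\Lambda T),
$$
since in that case $\Lambda^2=\sqrt n\,k$. Steps 2 and 5 cost $O(n+\sqrt n\Lambda T)$. Lemma 10 covers Step 3. This proves Theorem 2. ∎

For Corollary 3, a refresh in Step 1 costs only $n$ Jacobian queries. The upper bound follows by taking $\Lambda=\min\{B,n^{1/4}\}$. For the lower bound, apply Theorem 1 with $k_0=\lceil C\log(2n)\rceil$ and pad the $c_i$ with zeros. On these instances, $k_0+1$ ordinary queries simulate a Jacobian query. ∎

## Appendix E. Concave Adversaries

We prove Theorem 4. Leaving some dual coordinates unused, we may assume that $C\le k\le cB$.

*Instance.* Use $M$ stages of unit length and the workspace $x'\in\mathbb R^k$ alone. Independently, each stage draws signs $\varsigma_j$ and offsets $o_j$ for $j\in[k]$. The signs are uniform, and the offsets are uniform among the multiples of $1/k$ in $[0,1/60]$. The key is $v_s=\varsigma/\sqrt k$. All locks are set, with $\tau=1$.

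For a family of affine functions $l_\alpha$, define their smoothed maximum as
$$
\max_\pi\Bigl\{\sum_\alpha\pi_\alpha l_\alpha(y)-\frac{\|\pi\|^2}{2k}\Bigr\},
$$
where $\pi$ ranges over probability vectors. It lies within $1/(2k)$ below the maximum. Its value and gradient depend only on the functions within $1/k$ of the maximum.

Let $\Psi_0$ be the smoothed maximum of $-1$ and the functions $\pm y_j-2$. Let $\Psi_s$ also include the functions $o_j-\varsigma_jy_j$ of stage $s$. These functions are convex, $1$-Lipschitz and $3k$-smooth, and $|\Psi_s-\Psi_0|\le3$ everywhere.

On $\|y\|\le\sqrt k$, set
$$
F=\Phi+H(x')-\frac{\langle y,x'\rangle}{\sqrt k}-\frac{\|y\|^2}{2k}-300\Bigl[2\Psi_0(y)+\sum_sg_s(\Psi_s-\Psi_0)(y)\Bigr].
$$
Since $g\ge0$ and $\|g\|_1\le2$, the function $F$ is strongly concave in $y$. The gap is $O(M)$.

After stretching $y$ by any factor of at least $\sqrt k$, the function $F$ is $C$-smooth by (12). The dual radius can thus be any number at least $k$. The scaling of Appendix C.3 applies, with $M=\lfloor cS\rfloor$.

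*Barrier.* The bound $|\Psi_s-\Psi_0|\le3$ supplies the constant $C_1$ in Step 2 of Lemma 8. Steps 2 and 3 then apply unchanged.

Let $s$ be the first unfinished stage, and let $y$ be the dual maximizer. By (13), $\|\nabla H(x')-y/\sqrt k\|\le1/20$. Thus $x'$ lies in the quadratic region of $H$, and $\|x'-y/\sqrt k\|\le1/20$.

Comparing $y$ with $\varsigma$ gives
$$
(\Psi_0+\Psi_s)(y)\le-2+1/60+5/300.
$$
For $k\ge60$, every affine function in $\Psi_s$ is therefore at most $-1+1/20$ at $y$. This forces $\|y-\varsigma\|_\infty\le1/20$. Hence $\|x'-v_s\|\le1/10$ and $\omega_s=1$, a contradiction. The conclusion of Lemma 8 follows.

*Cost of a stage.* Each pair $(\varsigma_j,o_j)$ is uniform over $k'$ candidates, where $k/30\le k'\le k$. A *test* asks whether one candidate for one coordinate is the true one.

To answer a query at $y$, order all candidates by the values of their affine functions at $y$. Go down this order to the first true candidate, and then through the at most $4k$ candidates within $1/k$ of it. Skip candidates that were tested earlier, and do not test coordinates whose true candidate has been found. This determines $\Psi_s(y)$ and its gradient.

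Every test succeeds with conditional probability at least $1/k'$. A query therefore uses at most $k'+4k\le5k$ tests in expectation.

Put $\eta=1/200$, and run $q=\lfloor\eta^2k/150\rfloor$ queries with $\sigma_s=0$. Call a coordinate *spoiled* if its true candidate was found or if it received more than $\eta k'$ tests. The expected number of spoiled coordinates is at most
$$
\eta k+\frac{5kq}{\eta k'}\le2\eta k.
$$
Every other sign has conditional mean at most $2\eta$ in absolute value. The conditional mean of $v_s$ thus has expected squared norm at most $3\eta$. Its norm is at most $1/4$ with probability at least $3/4$.

Given the tests, the signs are independent. By Hoeffding's inequality, the projection of $v_s$ on a queried unit direction exceeds its conditional mean by $1/4$ with probability at most $e^{-k/32}$. So with probability at least $1/2$, none of the $q$ queries opens the stage.

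This holds conditionally on the earlier stages. With probability at least $9/10$, the ideal run therefore needs $\Omega(kM)$ queries. The coupling and averaging of Appendix C complete the proof. ∎
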